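# Sharp Bounds for the Greedy Active-Set Method on Stabilized SQP Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the stabilized sequential quadratic programming (SQP) method of Gill and Robinson solves a subproblem equivalent to a strictly convex quadratic program with nonnegativity constraints. We determine the worst-case cost of solving it, in exact arithmetic, by the primal active-set method that always releases a variable with the most negative multiplier.

If the Hessian has condition number at most $\kappa$ and the solution has $s$ positive components, then the method reaches the exact solution from any feasible point after at most $4s\kappa$ releases. Examples with large $s$ and $\kappa$, started at the origin, show that the constant 4 cannot be reduced. A second family, started at a nonzero point, shows that the worst case over problems with $n$ variables is of exact order $n\kappa$ whenever $n\ge16\log_2\kappa$. For stabilized subproblems with identity Hessian, Jacobian of norm at most one and regularization parameter $\mu$, all three results hold with $\kappa=1+1/\mu$.

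**Key words.** Stabilized SQP, regularized methods, quadratic programming, active-set methods, nonnegative least squares, worst-case complexity.

**AMS subject classifications.** 65K05, 90C20, 90C55, 90C60

## 1. Introduction

We study the number of active-set iterations needed to solve the quadratic program (QP)

$$
\begin{aligned}
\underset{x,\,y}{\text{minimize}}\quad & g^T(x-\bar x)+\tfrac12(x-\bar x)^T\widehat H(x-\bar x)+\tfrac12\mu\|y\|^2\\
\text{subject to}\quad & c+J(x-\bar x)+\mu(y-y^E)=0,\qquad x\ge0,
\end{aligned}
\tag{1.1}
$$

where $x\in\mathbb R^n$, $\mu>0$, and $A=\widehat H+J^TJ/\mu$ is positive definite. Subproblems of this kind define stabilized SQP methods, which were introduced to obtain fast local convergence on degenerate problems [8, 15]. Gill and Robinson [7] base a globally convergent method on (1.1). They show that (1.1) is equivalent to each member of a family of bound-constrained QPs indexed by a scalar $\nu\ge0$, and that a primal active-set method generates the same iterates on all of these problems.

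This equivalence identifies the iterates but does not count them. Regularization makes the linear system at each iteration nonsingular. We ask whether it also limits the number of systems, and what is paid when $\mu$ is small, as it is by design in [7].

We answer both questions for the customary *greedy* rule, which releases from its bound a variable with the most negative multiplier. Let $N$ be the number of releases, let $s$ be the number of positive components of the optimal $x$, and suppose that $\operatorname{cond}(A)\le\kappa$.

1. For every problem and every feasible starting point, $N\le4s\kappa$ (Theorem 3.1). No nondegeneracy assumption is needed, and the bound does not involve the linear term or a tolerance.
2. The constant 4 is optimal. For every $\epsilon>0$, if $s$ and then $\kappa$ are large enough, some problem started at $x=0$ has $N\ge(4-\epsilon)s\kappa$ (Theorem 4.1).
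3. If $n\ge16\log_2\kappa$, then some problem with $n$ variables and a suitable starting point has $N\ge2^{-22}n\kappa$ (Theorem 5.1).

The examples for the second result have of order $s\kappa$ variables. The third result covers the case in which $1/\mu$ is much larger than $n$. It shows that the factor $1/\mu$ cannot be replaced by a smaller power, even at the expense of an arbitrary polynomial in $n$. By the equivalence in [7], no choice of $\nu$ changes these conclusions.

Section 1.2 reviews related work, and Section 2 defines the method. Section 3 proves the upper bound and shows that it fails for the least-index rule. Sections 4 and 5 contain the two lower bounds. Section 6 returns to stabilized SQP, and Section 7 lists some open questions.

### 1.1. Notation and terminology

All norms are two-norms unless marked otherwise, and $\operatorname{cond}(A)$ is the ratio of the extreme eigenvalues of $A$. We write $e$ for a vector of ones, $e_i$ for a coordinate vector, and $(t)_+$ for $\max(t,0)$. For $x\ge0$, the sets of active and free variables are $\mathcal A(x)=\{i:x_i=0\}$ and $\mathcal F(x)=\{i:x_i>0\}$. A subscript $F$ selects a subvector or principal submatrix. Additive constants in objective functions are ignored, and arithmetic is exact. Symbols introduced for a construction are local to its section.

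### 1.2. Background

For nonnegative least squares, the method considered here is that of Lawson and Hanson [12]. It is closely related to Wolfe's minimum-norm-point method. De Loera, Haddock and Rademacher [3] give an exponential lower bound for Wolfe's method with one insertion rule. Disser and Mosis [4] transfer worst-case examples from the simplex method to other insertion rules, including the counterpart of the greedy rule. Convergence rates for Wolfe's method are given in [2, 11].

The closest result on exact termination that we know is that of Fujishige, Kitahara and Végh [6]. It bounds the iterations of a class of methods containing that of Lawson and Hanson by a polynomial involving the dimensions and the circuit imbalance of the least-squares matrix. Our bound uses a different condition measure, one that regularization controls directly. In this respect it resembles Ye's bound [16] for the simplex method on Markov decision problems with a fixed discount factor.

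Our upper bound starts from an inequality used by Shalev-Shwartz, Srebro and Zhang [14] to analyze greedy variable selection without sign constraints. In that setting they obtain $O(s\kappa\log(1/\epsilon))$ steps for accuracy $\epsilon$, and Zhang [17] obtains a recovery bound of order $s\kappa\log\kappa$. Examples requiring of order $s\kappa$ steps are also known there (see [1]), but they need a new variable for every step. We are not aware of earlier work that gives the bound $4s\kappa$ for the active-set method, its optimal constant, or a matching lower bound with few variables.

## 2. An Active-Set Method for the Stabilized Subproblem

### 2.1. Elimination of the dual variables

The equality constraint of (1.1) determines $y$ from $x$. Substitution gives

$$
\underset{x\ge0}{\text{minimize}}\quad q(x)=\tfrac12x^TAx-b^Tx
\tag{2.1}
$$

for a suitable $b$. The unique solution is denoted by $x^*$. The components of

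$$
z(x)=Ax-b=g+\widehat H(x-\bar x)-J^Ty
$$

are called the *multipliers* at $x$.

At a feasible point of (1.1), elimination of the dual step from the active-set equations of [7, (5.5)] gives $A_Fp_F=-z_F$. The vector $z$ is also the $x$-gradient there of the bound-constrained objective of [7, (5.3)], for every $\nu\ge0$. It therefore suffices to study (2.1).

### 2.2. Formal statement of the algorithm

A point $x\ge0$ is a *subspace minimizer* if $z_i(x)=0$ for all $i\in\mathcal F(x)$. The description in [7, Section 5.1] leaves open which variable is released at such a point. The following algorithm uses the greedy rule, with ties broken arbitrarily.

**Algorithm 2.1.** Given $x=x_0\ge0$, repeat the following steps.

1. If $x$ is not a subspace minimizer, set $F=\mathcal F(x)$. If it is, stop when $z(x)\ge0$; otherwise *release* an index $l$ minimizing $z_l(x)$, and set $F=\mathcal F(x)\cup\{l\}$.
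2. Solve $A_Fp_F=-z_F(x)$, and set the other components of $p$ to zero.
3. Replace $x$ by $x+\alpha p$, where $\alpha$ is the largest number in $[0,1]$ such that $x+\alpha p\ge0$.

The polygonal path from a release to the next subspace minimizer is called a *sweep*. Its structure is standard (see, e.g., [5]). We need a bound on the decrease in $q$ that holds however many steps are blocked.

**Lemma 2.1.** *Suppose that $l$ is released with $z_l=-\gamma<0$. The resulting sweep is finite. Along it, $x_l$ increases strictly, $z_l$ increases from $-\gamma$ to zero, and the multipliers of the other free variables are zero. The sweep decreases $q$ by at least $\gamma^2/(2A_{ll})$.*

**Proof.** Suppose that an iteration starts with $z_F=-\gamma'e_l$ and $\gamma'>0$, as the first one does. Then $p_l=\gamma'[A_F^{-1}]_{ll}>0$, and hence $\alpha>0$. After the step, $z_F=-\gamma''e_l$ with $\gamma''=(1-\alpha)\gamma'$. The Cauchy–Schwarz inequality gives $[A_F^{-1}]_{ll}\ge1/A_{ll}$, so the decrease in $q$ is

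$$
(\alpha-\tfrac12\alpha^2)\gamma'p_l
=\tfrac12\big((\gamma')^2-(\gamma'')^2\big)[A_F^{-1}]_{ll}
\ge\frac{(\gamma')^2-(\gamma'')^2}{2A_{ll}}.
$$

If $\alpha=1$, the sweep ends. Otherwise some index other than $l$ leaves $F$, and the argument repeats. The decreases telescope to the stated bound. ∎

At most $N+1$ iterations have $\alpha=1$, and each of the others removes an index from $F$. The total number of iterations therefore lies between $N$ and $2N+|\mathcal F(x_0)|+1$.

## 3. Finite Termination

**Theorem 3.1.** *Let $\lambda$ be the least eigenvalue of $A$, let $L=\max_iA_{ii}$, and let $s=|\mathcal F(x^*)|$. For every $x_0\ge0$, Algorithm 2.1 terminates at $x^*$ after*

$$
N\le4sL/\lambda\le4s\operatorname{cond}(A)
$$

*releases.*

**Proof.** Let $x$ be a nonoptimal subspace minimizer, and put $\gamma=-\min_iz_i(x)>0$. Strong convexity gives

$$
q(x^*)\ge q(x)+z(x)^T(x^*-x)+\tfrac12\lambda\|x^*-x\|^2 .
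$$

As $z(x)$ vanishes on $\mathcal F(x)$ and $x$ vanishes on $\mathcal A(x)$,

$$
0<q(x)-q(x^*)\le\sum_{i\in\mathcal A(x)}\big(\gamma x_i^*-\tfrac12\lambda(x_i^*)^2\big)\le\Psi(\gamma),
\tag{3.1}
$$

where

$$
\Psi(\gamma)=\sum_{i\in\mathcal F(x^*)}x_i^*\big(\gamma-\tfrac12\lambda x_i^*\big)_+ .
$$

If $s=0$, then (3.1) is impossible and $N=0$. Otherwise, let $\underline\gamma=\frac12\lambda\min\{x_i^*:x_i^*>0\}$. The function $\Psi$ is an increasing piecewise-linear bijection from $[\underline\gamma,\infty)$ to $[0,\infty)$. Denote its inverse by $\Gamma$.

Let $\Delta$ and $\Delta'$ be the values of $q-q(x^*)$ before and after a sweep. Inequality (3.1) and Lemma 2.1 give $\Delta-\Delta'\ge\Gamma(\Delta)^2/(2L)$. As $\Gamma$ is increasing,

$$
1\le2L\int_{\Delta'}^{\Delta}\frac{dt}{\Gamma(t)^2}.
$$

The intervals belonging to different sweeps do not overlap. Summing and substituting $t=\Psi(\gamma)$ gives

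$$
N\le2L\int_{\underline\gamma}^\infty\frac{\Psi'(\gamma)}{\gamma^2}\,d\gamma
=2L\sum_{i\in\mathcal F(x^*)}x_i^*\int_{\lambda x_i^*/2}^\infty\frac{d\gamma}{\gamma^2}
=\frac{4sL}{\lambda}.\qquad∎
$$

The proof has two immediate extensions. If the released multiplier is only required to be at most $-\theta\gamma$, with $0<\theta\le1$, then $N\le4sL/(\theta^2\lambda)$. In addition, every feasible $x$ satisfies $q(x)-q(x^*)\ge\frac12\lambda\|x-x^*\|^2$. An index with $\frac12\lambda(x_i^*)^2>q(x_0)-q(x^*)$ is therefore never active and may be omitted from $\Psi$. After a good warm start, only the small positive components of $x^*$ need be counted in $s$.

Some condition on the release rule is necessary. The *least-index rule* releases the first variable with a negative multiplier. Exponential examples for pivoting rules of this type are classical [13], and the next result shows that good conditioning does not prevent them.

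**Proposition 3.1.** *For every $k\ge1$ and $\epsilon\in(0,1)$, there is a problem (2.1) with $2k-1$ variables and $\|A-I\|<\epsilon$ on which the least-index rule, started at zero, makes at least $2^{k-1}$ releases.*

**Proof.** We show by induction that the count holds throughout an open neighborhood of suitable data $(A,b)$. For $k=1$, take $q(x)=\frac12x^2-x$.

Let $q$ and a neighborhood $\mathcal U$ of its data be given for $k$. After shrinking $\mathcal U$, all runs from zero with data in $\mathcal U$ remain in one closed ball. Append two variables $u,v$, in this order, and define

$$
q^+(x,u,v)=q(x)+\tfrac12(u+\eta e^Tx-M)^2+\tfrac12(v-\eta e^Tx-M)^2 .
$$

Choose $\eta>0$ so small that $\|\nabla^2q^+-I\|<\epsilon$ and $(A+2\eta^2ee^T,b)\in\mathcal U$. Then choose $M$ so that $\eta Me>b$ and $M>\eta|e^Tx|$ on the ball.

The method first solves the problem with $u=v=0$, whose data are $(A+2\eta^2ee^T,b)$. This takes at least $2^{k-1}$ releases. Next it releases $u$. At the end of that sweep, the multipliers of $x$ are

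$$
(A+\eta^2ee^T)x+(\eta Me-b).
$$

This vector is orthogonal to $x\ge0$, which forces $x=0$ and makes these multipliers positive. The method then releases $v$ and reaches $(0,M,M)$. From this point on, $u=M-\eta e^Tx$ and $v=M+\eta e^Tx$ stay positive, and $x$ follows the run for $q$. This takes at least $2^{k-1}$ further releases.

The argument uses only open conditions on the quadratics obtained by fixing or eliminating $u$ and $v$, and on the resulting values and multipliers of $u$ and $v$. It therefore applies to all nearby data. ∎

## 4. Sharpness of the Constant

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is an $s_0$ with the following property. For each $s\ge s_0$ and all sufficiently large $\kappa$, there is a problem (2.1) with $\operatorname{cond}(A)\le\kappa$, $|\mathcal F(x^*)|=s$ and $n\le s(4\kappa+1)$ on which Algorithm 2.1, started at zero, makes at least $(4-\epsilon)s\kappa$ releases.*

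In the examples, most of the positive components of $x^*$ form a slowly decreasing geometric sequence. The release of each one is followed by about $4\kappa$ releases of auxiliary variables that vanish at $x^*$.

### 4.1. Definition of the problem

Fix integers $h\ge2$, $k\ge1$ and $T\ge1$, and set

$$
\rho=\frac h{h+1},\qquad \beta=\frac{h+1}{2h},\qquad K=T^{1/4},\qquad P=\beta K^2+T,\qquad G=\Big(\frac12+\frac2h\Big)P .
$$

Then $\frac12<\beta<1$, $\beta\rho=\frac12$, and $\frac12G\le\beta P$.

The coordinates of $\mathbb R^{T+1}$ are numbered $0,\dots,T$. A subscript such as "$<t$" means that the coordinates outside the indicated range are set to zero. Define

$$
\ell=(K,1,\dots,1),\qquad r=(\beta K,1,\dots,1),\qquad w=\frac PKe_0,\qquad \bar w=\frac{r-w}h,
$$

$$
d_t=e_t-\frac{\ell_{<t}}{K^2+t-1}\qquad(1\le t\le T).
$$

Direct calculation gives

$$
\ell^Tr=\ell^Tw=P,\qquad \ell^T\bar w=\ell^Td_t=0,\qquad w^Tr=\beta P,\qquad \|r\|^2\le P\le\|\ell\|^2,
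\tag{4.1}
$$

$$
d_t^Tw<0<d_t^Tr=\frac{(1-\beta)K^2}{K^2+t-1}<\frac12,\qquad 1\le\|d_t\|^2\le1+K^{-2}.
\tag{4.2}
$$

The vectors $d_1,\dots,d_t$ form an orthogonal basis (a weighted Helmert basis) for the vectors that are supported on $\{0,\dots,t\}$ and orthogonal to $\ell$.

Let $s=k+2h$. The variables are $x=(u,v)$, with $u\in\mathbb R^s$ and $v=(v_{it})$ for $1\le i\le k$ and $1\le t\le T$. The objective is $q=\frac12\sum_{i=1}^s\|R_i\|^2$, where

$$
\begin{aligned}
R_i&=\rho^ir-u_iw-\Big(\sum_{j>i}u_j\Big)\bar w-G\sum_{t=1}^Tv_{it}d_t &&(1\le i\le k),\\
R_i&=\sqrt P\,\big(\tfrac12\rho^k-u_i\big) &&(k<i\le s).
\end{aligned}
$$

Put $u_i^*=\rho^i$ for $i\le k$, and $u_i^*=\frac12\rho^k$ for $i>k$. Backward induction gives

$$
\sum_{j>i}u_j^*=h\rho^i\qquad(1\le i\le k).
\tag{4.3}
$$

Hence every residual vanishes at $x^*=(u^*,0)$, which has exactly $s$ positive components.

**Lemma 4.1.** *The Hessian $A$ of $q$ is positive definite. For fixed $h$ and $k$, as $T\to\infty$,*

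$$
\operatorname{cond}(A)\le(1+o(1))\Big(\frac12+\frac2h\Big)^2T .
$$

**Proof.** Write the linear part of the stacked residuals as $-(Uu+Vv)$. The columns of $V$ are orthogonal, with norms between $G$ and $G(1+K^{-2})^{1/2}$. Moreover, $\|U\|=O(P/K+\sqrt P)=o(G)$. Hence $\|A\|\le(1+o(1))G^2$.

Let $a=Uu+Vv$, with blocks $a_i$. By (4.1), $\ell^Ta_i=Pu_i$ for $i\le k$. For $i>k$, we have $|a_i|=\sqrt P|u_i|\ge P|u_i|/\|\ell\|$. Therefore

$$
\|u\|\le\frac{\|\ell\|}P\|a\|,\qquad \|v\|\le\frac{\|a\|+\|U\|\,\|u\|}G .
$$

These inequalities show that $A$ is positive definite. As $P/T\to1$ and $\|\ell\|^2/T\to1$, they also give $\|(u,v)\|\le(1+o(1))\|a\|/\sqrt T$. The least eigenvalue of $A$ is thus at least $(1-o(1))T$, and the result follows. ∎

### 4.2. The active-set iterates

**Lemma 4.2.** *For $1\le i\le k$ and $0\le t\le T$, there is a subspace minimizer $x(i,t)$ whose free variables are $u_1,\dots,u_i$, all $v_{j\tau}$ with $j<i$, and $v_{i1},\dots,v_{it}$. At this point $R_j=0$ for $j<i$, $R_i=\rho^ir_{>t}$, and the later residuals have the same values as at the origin.*

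**Proof.** Set $u_j=\rho^j$ for $j<i$, and $u_i=\rho^i\ell^Tr_{\le t}/P\in(0,\rho^i]$. Set all variables not listed in the statement to zero.

The vector $\rho^ir_{\le t}-u_iw$ is supported on $\{0,\dots,t\}$ and is orthogonal to $\ell$. By (4.2), it has a positive inner product with each of $d_1,\dots,d_t$. It therefore equals $G\sum_{\tau\le t}v_{i\tau}d_\tau$ for some positive $v_{i\tau}$. This gives $R_i=\rho^ir_{>t}$.

For $j<i$, the equation $R_j=0$ reads

$$
G\sum_{\tau=1}^Tv_{j\tau}d_\tau=\Big(h\rho^j-\sum_{m>j}u_m\Big)\bar w .
$$

The scalar on the right is positive by (4.3), because $u\le u^*$ and $u_s=0$. As $\ell^T\bar w=0$ and $d_\tau^T\bar w>0$, this equation has a positive solution.

The column of each free variable is supported in the blocks $j<i$ and in coordinates $0,\dots,t$ of block $i$. The residual vanishes there, so the multipliers of the free variables are zero. ∎

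**Lemma 4.3.** *Started at zero, Algorithm 2.1 begins by releasing, in order,*

$$
u_1,v_{11},\dots,v_{1T},\quad u_2,v_{21},\dots,v_{2T},\quad\dots,\quad u_k,v_{k1},\dots,v_{kT}.
$$

**Proof.** Denote the origin by $x(0,T)$. Consecutive points of Lemma 4.2 are feasible subspace minimizers whose free sets differ by one added variable. If that variable is released, a unit step leads to the next point. It remains to check the greedy choice.

Consider $x(i-1,T)$, where $1\le i\le k+1$. For $j\ge i$, put $j'=\min(j,k+1)$. Using $\frac12P\rho^k=\beta P\rho^{k+1}$ when $j>k$, we obtain

$$
-\frac{\partial q}{\partial u_j}
=\beta P\rho^{j'}+\bar w^Tr\sum_{m=i}^{j'-1}\rho^m
=\beta P\rho^{j'}+(h+1)\,\bar w^Tr\,(\rho^i-\rho^{j'}).
$$

By (4.1), $(h+1)\bar w^Tr\le2\beta(1-\beta)P<\beta P$. Hence

$$
-\frac{\partial q}{\partial u_j}\le\beta P\rho^i,\quad\text{with equality if and only if }j'=i.
\tag{4.4}
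$$

For $i\le j\le k$, (4.2) gives

$$
-\frac{\partial q}{\partial v_{j\tau}}=G\rho^jd_\tau^Tr<\tfrac12G\rho^i\le\beta P\rho^i .
$$

Thus $u_i$ is released if $i\le k$.

Now consider $x(i,t)$ with $t<T$. Its residuals differ from those at $x(i,T)$ only in block $i$. For $j>i$, inequality (4.4), with $i+1$ in place of $i$, gives

$$
-\frac{\partial q}{\partial u_j}\le\beta P\rho^{i+1}+\rho^i\bar w^Tr_{>t}
=\rho^i\Big(\frac P2+\frac{T-t}h\Big)<G\rho^i .
$$

For $j>i$ we also have $-\partial q/\partial v_{j\tau}<\frac12G\rho^i$. Finally, for $\tau>t$,

$$
-\frac{\partial q}{\partial v_{i\tau}}=G\rho^i\Big(1-\frac{\tau-t-1}{K^2+\tau-1}\Big).
$$

This equals $G\rho^i$ for $\tau=t+1$ and is smaller otherwise. Thus $v_{i,t+1}$ is released. ∎

**Proof of Theorem 4.1.** Choose $h\ge2$ such that $(\frac12+\frac2h)^{-2}>4-\epsilon/3$. Choose $s_0>2h$ such that $(s-2h)(4-\epsilon/2)\ge(4-\epsilon)s$ for all $s\ge s_0$. Given $s$ and $\kappa$, take $k=s-2h$ and $T=\lfloor(4-\epsilon/2)\kappa\rfloor$. Lemma 4.1 gives $\operatorname{cond}(A)\le\kappa$ for all sufficiently large $\kappa$. Lemma 4.3 gives $N\ge k(T+1)\ge(4-\epsilon)s\kappa$. The number of variables is $s+kT\le s(4\kappa+1)$. ∎

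## 5. A Lower Bound with Few Variables

Each release counted in Section 4 involves a new variable. We now show that the order of the upper bound is also attained when $\kappa$ is much larger than $n$.

**Theorem 5.1.** *Let $\kappa\ge1$, and let $n$ be a positive integer with $n\ge16\log_2\kappa$. There are a problem (2.1) with $n$ variables and $\operatorname{cond}(A)\le\kappa$, and a subspace minimizer $x_0$, from which Algorithm 2.1 makes at least $2^{-22}n\kappa$ releases, however ties are broken.*

A restriction of this form on $n$ is necessary. No two subspace minimizers have the same free set, so $N<2^n$.

The construction is a penalized Klee–Minty cube [10], scaled so that its reduced costs have comparable magnitudes. Kitahara and Mizuno [9] use such a scaling for linear programs. To avoid losing a factor $\log\kappa$, we split the variables with large values into groups and couple the members of each group so that they are released consecutively.

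### 5.1. Definition of the problem

Fix $d\ge1$, and put $\lambda=d\,2^{-d-12}$. For $1\le i\le d$, define

$$
m_i=\big\lceil d(2/3)^{d-i}\big\rceil,\qquad \eta_i=\tfrac1{32}(3/4)^{d-i},\qquad \omega_i=1+\eta_i .
$$

The $m_i$ are nondecreasing, $\sum_im_i\le4d$, and $\sum_i\eta_i\le\frac18$. As $k(2/3)^k\le1$ for all integers $k\ge0$, we also have $m_i\le i+1$. With $B_0=0$ and $\omega_0=1$, let

$$
\beta_i=\omega_{i-1}B_{i-1}+6m_i+3m_i^2,\qquad B_i=2\omega_{i-1}B_{i-1}+12m_i+3m_i^2 .
$$

Then

$$
B_i\le\exp(\tfrac18)\,2^i\sum_{k\ge1}2^{-k}\big(12(k+1)+3(k+1)^2\big)=69\exp(\tfrac18)\,2^i<80\cdot2^i .
\tag{5.1}
$$

*Level* $i$ consists of two *groups*, $(i,+)$ and $(i,-)$, of $m_i$ variables each. There are at most $8d$ variables in all. Let $\xi_i^\sigma$ be the mean of group $(i,\sigma)$, and define

$$
S_i=m_i(\xi_i^++\xi_i^-),\qquad t_i=m_i(\xi_i^+-\xi_i^-),\qquad w_i=\frac{\beta_i+\omega_{i-1}t_{i-1}-S_i}{m_i},
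$$

with $t_0=0$ and $w_{d+1}=1$. The objective is

$$
q(x)=\omega_dt_d+\frac12\sum_{i=1}^dm_iw_i^2+\frac12\sum_{i,\sigma}\ \sum_{a\in(i,\sigma)}(x_a-\xi_i^\sigma)^2+\frac\lambda2\|x\|^2 .
$$

The multiplier of a variable $a$ in group $(i,\sigma)$ is

$$
z_a=-w_i+\sigma\omega_iw_{i+1}+(1+\lambda)x_a-\xi_i^\sigma .
\tag{5.2}
$$

**Lemma 5.1.** *The eigenvalues of the Hessian of $q$ lie in $[\lambda,10]$. If $x\ge0$ and $\|w\|_\infty\le6$, then, for all $i$ and $\sigma$,*

$$
3m_i^2\le S_i\le B_i\qquad\text{and}\qquad0\le\lambda\xi_i^\sigma\le\eta_i .
\tag{5.3}
$$

**Proof.** Let $x^{(i)}$ be the vector of variables of level $i$, with $x^{(0)}=0$. The Cauchy–Schwarz inequality and the monotonicity of the $m_i$ give

$$
\frac{(\omega_{i-1}t_{i-1}-S_i)^2}{m_i}\le(2+2\omega_{i-1}^2)\big(\|x^{(i-1)}\|^2+\|x^{(i)}\|^2\big).
$$

As $\omega_{i-1}\le33/32$, the first sum in $q$ contributes at most $8.3$ to the norm of the Hessian. The second contributes at most 1, and $\lambda<0.1$. Both sums are convex, which proves the first statement.

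We have $S_i=\beta_i+\omega_{i-1}t_{i-1}-m_iw_i$, $t_0=0$ and $|t_i|\le S_i$. The bounds on $S_i$ follow by induction. By (5.1),

$$
\lambda\xi_i^\sigma\le\lambda B_i/m_i\le80\cdot2^{-12}(3/4)^{d-i}\le\eta_i.\qquad∎
$$

### 5.2. The active-set iterates

Given signs $\sigma_1,\dots,\sigma_d$, put $\pi_i=\sigma_i\sigma_{i+1}\cdots\sigma_d$. Call $x$ a *corner of type* $\sigma=(\sigma_1,\dots,\sigma_d)$ if it is a subspace minimizer, its free variables are exactly those of the groups $(i,\sigma_i)$, and $\|w\|_\infty<6$.

We first record some consequences of (5.2) at points satisfying (5.3). If all multipliers of group $(i,\sigma_i)$ vanish, then its members are equal, and

$$
w_i=\sigma_i\omega_iw_{i+1}+\delta_i,\qquad\text{where }\delta_i=\lambda\xi_i^{\sigma_i}\in[0,\eta_i].
\tag{5.4}
$$

Suppose that (5.4) holds at level $i$ and at all higher levels. Backward induction from $w_{d+1}=1$ gives

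$$
\operatorname{sign}w_i=\pi_i,\qquad 1\le|w_{i+1}|\le|w_i|\le\prod_{k\ge i}(1+2\eta_k)\le\exp(\tfrac14)<\tfrac43 .
\tag{5.5}
$$

The multipliers in the opposite group $(i,-\sigma_i)$ are

$$
z_a=-\gamma_i+(1+\lambda)x_a-\xi_i^{-\sigma_i},\qquad\text{where }\gamma_i=w_i+\sigma_i\omega_iw_{i+1}.
\tag{5.6}
$$

Under the same supposition, $\gamma_i$ has sign $\pi_i$. If $\pi_i=+1$, then (5.4) and (5.5) give

$$
2|w_{i+1}|<\gamma_i\le2|w_i|<3 .
\tag{5.7}
$$

**Lemma 5.2.** *There is a corner of type $(+,\dots,+)$.*

**Proof.** Given $w\in[0,2]^d$, define $S_0=0$ and $S_i=\beta_i+\omega_{i-1}S_{i-1}-m_iw_i$. As in Lemma 5.1, $3m_i^2\le S_i\le B_i$ and $\lambda S_i/m_i\le\eta_i$. Define $w'_{d+1}=1$ and $w'_i=\omega_iw'_{i+1}+\lambda S_i/m_i$. As in (5.5), $1\le w'_i<\frac43$.

The map $w\mapsto w'$ is continuous and takes $[0,2]^d$ into itself, so it has a fixed point. For this $w$, give each member of $(i,+)$ the value $S_i/m_i$, and set the other variables to zero. By (5.2), the result is a corner. ∎

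**Lemma 5.3.** *Suppose that Algorithm 2.1 is at a corner of type $\sigma$, and that $j$ is the least index with $\pi_j=+1$. After $m_j$ sweeps, the algorithm is at a corner whose type differs from $\sigma$ only in position $j$.*

**Proof.** Call $(j,\sigma_j)$ the *old* group and $(j,-\sigma_j)$ the *new* group. Write $m=m_j$, and let $\xi$ be the mean of the new group. We show that none of the following events occurs during the first $m$ sweeps:

- (a) a variable outside the old group decreases to zero;
- (b) a variable outside the new group is released;
- (c) $\|w\|_\infty$ reaches 6.

Follow the path up to and including the first such event, if there is one. On this part of the path (5.3) holds. By Lemma 2.1, so does (5.4) for every $i\ne j$.

*Event (a).* For $i\ne j$, each member of $(i,\sigma_i)$ equals $S_i/m_i>0$. In the new group, the most recently released variable increases and has a nonpositive multiplier. The members released before it have zero multipliers, so by (5.6) they are at least as large. Hence (a) does not occur.

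*The path until the old group reaches zero.* Here (5.4) also holds at level $j$. The members of the old group are equal, so they can reach zero only simultaneously. By (5.5), $\|w\|_\infty<\frac43$, and (c) does not occur.

Before the $m$th release, the new group has $k\le m-1$ positive members. Each has a nonpositive multiplier, and so satisfies $x_a-\xi\le\gamma_j$ by (5.6). Summing over them gives $(m-k)\xi\le k\gamma_j$. Hence

$$
\xi\le(m-1)\gamma_j .
\tag{5.8}
$$

In particular, $m\xi<3m^2\le S_j$. The old group is therefore still positive at the time of the $m$th release.

Consider any of the first $m$ subspace minimizers, counting the initial corner. Each zero member of the new group has multiplier $-\gamma_j-\xi\le-\gamma_j<0$. The zero variables of a level $i\ne j$ have multiplier $-\gamma_i$. This is positive if $\pi_i=-1$. If $\pi_i=+1$, then $i>j$, and (5.5) and (5.7) give

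$$
\gamma_i\le2|w_i|\le2|w_{j+1}|<\gamma_j .
$$

The algorithm therefore releases a member of the new group, and (b) does not occur. By (5.8), the multiplier at the $m$th release has magnitude at most $m\gamma_j<3m$.

*The path after the old group reaches zero.* This part lies in the $m$th sweep. By Lemma 2.1, one multiplier of the new group lies in $[-3m,0]$ and the others vanish. Averaging (5.2) over this group gives

$$
-w_j-\sigma_j\omega_jw_{j+1}+\lambda\xi\in[-3,0].
$$

As (5.5) still holds above level $j$, we have $\omega_j|w_{j+1}|+\eta_j\le\exp(\frac14)<\frac43$. Hence $|w_j|<\frac{13}3$. For $i<j$, (5.4) gives $1+|w_i|\le\omega_i(1+|w_{i+1}|)$. Therefore

$$
\|w\|_\infty\le\tfrac{16}3\exp(\tfrac18)-1<6,
$$

and (c) does not occur.

Finally, suppose that the old group were positive at the end of the $m$th sweep. The multipliers of both groups of level $j$ would then vanish. Subtracting the two averages of (5.2) would give

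$$
2\le2\omega_j|w_{j+1}|=\lambda|\xi_j^+-\xi_j^-|\le\eta_j,
$$

which is false. The final point is thus a corner of the stated type. ∎

**Proof of Theorem 5.1.** Associate with each corner the integer $\sum_{i:\,\pi_i=+1}2^{i-1}$. The transition of Lemma 5.3 reverses $\pi_1,\dots,\pi_j$, and so decreases this integer by one. From the corner of Lemma 5.2, the algorithm therefore makes at least $2^d-1$ releases. By Lemma 5.1, the condition number is at most $10/\lambda\le\kappa_d$, where $\kappa_d=2^{d+16}/d$.

If $\kappa<2^{17}$, take $A=I$, $b=e$ and $x_0=0$. Then $N=n\ge2^{-22}n\kappa$.

Otherwise, let $d$ be the largest integer with $\kappa_d\le\kappa$. Then $\kappa<\kappa_{d+1}\le2\kappa_d$. As $\kappa_d\ge2^{d/2}$, we also have $8d\le16\log_2\kappa\le n$. Form the direct sum of $\lfloor n/(8d)\rfloor\ge n/(16d)$ copies of the problem, each started at the corner of Lemma 5.2. Bring the dimension up to $n$ with variables that have objective $\frac12x_a^2$ and start at zero. The eigenvalues remain in $[\lambda,10]$.

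A sweep changes only the copy containing the released variable, and that variable is a greedy choice within its copy. The counts therefore add, and

$$
N\ge\frac n{16d}\,2^{d-1}=2^{-21}n\kappa_d\ge2^{-22}n\kappa.\qquad∎
$$

## 6. Consequences for Stabilized SQP

**Corollary 6.1.** *Apply the greedy active-set method to (1.1), or to its bound-constrained form [7, (5.3)] with any $\nu\ge0$, starting at a feasible point of (1.1).*

*(i) If $\widehat H+J^TJ/\mu\succeq\lambda I$ with $\lambda>0$, then*

$$
N\le\frac{4s}\lambda\max_i\Big(\widehat H_{ii}+\frac{\|Je_i\|^2}\mu\Big).
$$

*(ii) Among subproblems with $\widehat H=I$ and $\|J\|\le1$, the supremum of $N/\big(s(1+1/\mu)\big)$ over all dimensions, data with $s\ge1$, values of $\mu$ and starting points is exactly 4.*

*(iii) Fix $n$ and $\mu$ with $n\ge16\log_2(1+1/\mu)$. Among subproblems with $\widehat H=I$ and $\|J\|\le1$, the largest $N$ over all data and starting points lies between $2^{-22}n(1+1/\mu)$ and $4n(1+1/\mu)$.*

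**Proof.** Part (i) and the upper bounds in (ii) and (iii) follow from Section 2.1 and Theorem 3.1.

For the lower bounds, take a problem from Theorem 4.1 or 5.1 with $\kappa=1+1/\mu$. Multiplying $q$ by a positive constant does not change the iterates, so we may assume that $I\preceq A\preceq(1+1/\mu)I$. Then $J=(\mu(A-I))^{1/2}$ has norm at most one. Consider the feasible, strictly convex problem

$$
\underset{x}{\text{minimize}}\quad\tfrac12\|x\|^2-b^Tx\qquad\text{subject to}\quad Jx=0,\quad x\ge0 .
$$

Its stabilized subproblem at $\bar x=x_0$, with $y^E=0$ and the exact Hessian $\widehat H=I$, reduces to (2.1) with the given $A$ and $b$. ∎

Under Assumptions 3.1–3.3 of [7], the matrices $\widehat H$ and $J$ are bounded and $A$ is uniformly positive definite. Part (i) then shows that a subproblem with regularization parameter $\mu$ needs $O(s(1+1/\mu))$ releases, with a constant independent of the outer iteration. The lower bounds already occur in the first subproblem of a convex QP, so they are not caused by nonlinearity or by convexification.

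## 7. Summary and Future Work

With the greedy rule, regularization bounds the number of active-set iterations needed to solve a stabilized subproblem exactly. The bound of $4s\kappa$ releases has the best possible constant. When $n\ge16\log_2\kappa$ and the starting point is arbitrary, the worst case is of exact order $n\kappa$.

The lower bounds concern a single subproblem whose data depend on $\mu$, and they do not describe typical behavior. No attempt has been made to optimize the constant in Theorem 5.1, and we have not proved that theorem for a start at the origin. We also do not know whether a rule such as steepest edge has a better worst-case dependence on $\kappa$.
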